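\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}

\title{A Sharp Threshold for the Collapse of the\\ Multi-task Exclusive Lasso to Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multi-task exclusive lasso makes $k$ tasks compete for $p$ features. We ask whether, with $N<p$ samples, the model determines which task gets which feature. Although the lasso has a unique solution for almost every design, this model does not. On an open set of data it collapses to one ridge regression, whose coefficients can be divided among the tasks in a $(k-1)(p-N)$-dimensional family of optimal ways. For Gaussian designs and equicorrelated tasks we find the exact threshold between collapse and uniqueness, for every $k$, every limiting ratio $N/p<1$ and every regularization parameter. For two tasks, $N=o(p)$ and weak regularization, the critical correlation is $(\pi^2-4)/(\pi^2+4)$. The theorem also covers Gaussian mixture classification, where well separated classes cause collapse. When $N=o(p)$, we determine the dimension of the solution set to first order for almost every response matrix.
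\end{abstract}

\noindent\textbf{AMS classification:} 90C25; 62J07; 60D05

\section{Introduction}

Let $A=[a_1,\dots,a_p]\in\R^{N\times p}$ be a feature matrix, and let the columns of $B\in\R^{N\times k}$ be the responses of $k\ge2$ tasks. We study the model
\begin{equation}\label{eq:model}
\min_{X\in\R^{p\times k}}\ \Big\{f(X):=\frac12\|AX-B\|^2+\lambda\sum_{j=1}^p\|X_j\|_1^2\Big\},
\end{equation}
where $X_j$ is the $j$-th row of $X$ and $\lambda>0$. Its solution set $\Omega$ is nonempty and compact.

The regularizer is the exclusive, or elitist, lasso \cite{zhou,kowalski,campbell}. It is meant to give each feature to few tasks. Lin, Yuan, Sun and Toh \cite{lin} developed a proximal point method for exclusive lasso models. In multi-class classification they compared \eqref{eq:model}, their model (M1), with a model (M2) that penalizes columns instead of rows, by counting nonzero coefficients and selected features. One of their datasets has $p>N$, so that $f$ need not be strictly convex. This leads to a basic question: \emph{does \eqref{eq:model} determine the assignment of features to tasks?}

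Earlier work suggests that it does. For almost every design, the lasso has a unique solution for all responses \cite{tibshirani}. This result has been extended to the generalized lasso \cite{ali} and to all polyhedral norms \cite{schneider}. It also covers (M2), whose columns solve lasso problems. For univariate ReLU networks, training on several tasks even restores a uniqueness that fails for one task \cite{nakhleh}. However, the design of the vectorized problem \eqref{eq:model} is $I_k\otimes A$, which is never generic. Precise asymptotics for convex programs with Gaussian data are known for vector unknowns \cite{bayati,thrampoulidis} and have been developed for matrix unknowns \cite{loureiro,matrixcgmt}. Limits of optimal values and empirical distributions do not by themselves decide whether a minimizer is exactly unique. We know of no earlier study of the question for \eqref{eq:model}.

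We say that \eqref{eq:model} \emph{collapses} if all tasks have the same optimal residual vector. The paper makes three contributions.
\begin{itemize}
\item[1.] For arbitrary data, we characterize collapse by membership in a polytope built from one ridge regression. For almost every $A$, we show that linearly independent residuals force uniqueness.
\item[2.] For Gaussian designs and equicorrelated tasks, we prove a sharp dichotomy with an explicit threshold (Theorem \ref{thm:main}). On one side the solution is unique. On the other side the model collapses, and \emph{every} assignment of \emph{every} set of at most $c_0p$ features to tasks occurs in an optimal solution, for a constant $c_0>0$.
\item[3.] For Gaussian designs with $N=o(p)$ and almost all responses, we show that the model partitions the tasks into clusters, each of which collapses (Theorem \ref{thm:cluster}). A proximal mapping on $\R^{k\times k}$ gives the clusters and the limit of $\dim\Omega/p$.
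\end{itemize}

Section \ref{sec:fixed} contains the deterministic results. Section \ref{sec:polytope} analyses the polytope for a random subspace, and Section \ref{sec:threshold} derives the threshold. General responses are treated in Section \ref{sec:cluster}, and Section \ref{sec:conclusion} concludes.

\medskip
\noindent\textbf{Notation and preliminaries:} We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_2$ for the spectral norm, $A^\dagger$ for the pseudoinverse and $P_L$ for the orthogonal projector onto $L$. Let $\one\in\R^k$ be the all-ones vector, and put
\[
d=k-1,\quad J=\one\one^T/k,\quad \Pi=I_k-J,\quad \HH=\one^\perp,\quad
\Sigma=\{\theta-\one/k:\ \theta\ge0,\ \one^T\theta=1\}.
\]
The simplex $\Sigma$ lies between the centered balls of radii $1/k$ and $1$ in $\HH$. For $z\in\R^p$ let
\[
\cC(z)=\{Y\in\R^{p\times k}:\ Y_j\in z_j\Sigma\ \text{for all }j\}.
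\]
The dual objective of \eqref{eq:model} is
\[
D(U)=\langle U,B\rangle-\frac12\|U\|^2-\frac1{4\lambda}\sum_{j}\|U^Ta_j\|_\infty^2 .
\]
Its unique maximizer $\bar U=[\bar u_1,\dots,\bar u_k]$ equals $B-AX$ for every $X\in\Omega$, and $D(\bar U)=\min f$. For $X\in\Omega$, each pair $(x,h)=(X_j,\bar U^Ta_j)$ satisfies $h\in\partial(\lambda\|\cdot\|_1^2)(x)$, that is,
\begin{equation}\label{eq:kkt}
2\lambda\|x\|_1=\|h\|_\infty,\qquad h_i=\sign(x_i)\|h\|_\infty\ \text{ whenever }x_i\ne0 .
\end{equation}

In asymptotic statements $k$ and $\lambda$ are fixed, $p\to\infty$, $N\ge k$ and $N/p\to\delta\in[0,1)$. Limits and $o(\cdot)$ terms are in probability, and ``w.h.p.'' means with probability tending to one. Throughout, $G\in\R^{N\times p}$ has independent $\mathcal N(0,1/p)$ entries, and $Q\in\R^{N\times k}$ is deterministic with $Q^TQ=I_k$. The extreme singular values of $G$ tend to $1\pm\sqrt\delta$. The spectral distribution of $GG^T$ tends to the Marchenko--Pastur law $\nu_\delta$, where $\nu_0$ is the unit mass at $1$, and $\int x^{-1}d\nu_\delta=1/(1-\delta)$; see \cite{bai}. By rotational invariance,
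\begin{equation}\label{eq:mp}
Q^T\varphi(GG^T)Q\to\Big(\int\varphi\,d\nu_\delta\Big)I_k\qquad\text{for continuous }\varphi:(0,\infty)\to\R .
\end{equation}

\section{Collapse and uniqueness for a fixed feature matrix}\label{sec:fixed}

This section gives one condition for collapse and one for uniqueness. Neither involves randomness.

\subsection{A criterion for collapse}

Consider the ridge regression for the sum of the responses, with optimal value and minimizer
\begin{equation}\label{eq:ridge}
f_0=\min_{x\in\R^p}\Big\{\frac1{2k}\|Ax-B\one\|^2+\lambda\|x\|^2\Big\},\qquad z=A^T(AA^T+2k\lambda I)^{-1}B\one .
\end{equation}

\begin{proposition}\label{prop:collapse}
Let $\Delta=\dist(B\Pi,A\cC(z))$. Then
\begin{equation}\label{eq:gap}
\min f\ge f_0+\frac{\Delta^2}{2+\|A\|_2^2/\lambda}.
\end{equation}
The model collapses if and only if $\Delta=0$. In that case $\min f=f_0$ and
\begin{equation}\label{eq:omega}
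\Omega=\{z\one^T/k+Y:\ Y\in\cC(z),\ AY=B\Pi\}.
\end{equation}
\end{proposition}

\begin{proof}
We have
\[
f(X)=\Big[\frac1{2k}\|AX\one-B\one\|^2+\lambda\|X\one\|^2\Big]+\frac12\|(AX-B)\Pi\|^2+\lambda\sum_j\big(\|X_j\|_1^2-(\one^TX_j)^2\big).
\]
Thus $f\ge f_0$, with equality exactly on the right-hand side of \eqref{eq:omega}. If $\Delta=0$, that set is nonempty, so it equals $\Omega$ and $\bar U\Pi=0$.

Suppose that $\Delta>0$. By duality for \eqref{eq:ridge}, the maximum of $D$ over matrices with equal columns is $f_0$. It is attained at $u\one^T$, where $u=(B\one-Az)/k$ and $A^Tu=2\lambda z$. By separation, there is $R$ with $\|R\|=1$, $R\one=0$ and
\[
\Delta=\langle R,B\rangle-\max_{Y\in\cC(z)}\langle R,AY\rangle=\langle R,B\rangle-\sum_j\max_i z_j(R^Ta_j)_i .
\]
For $t\ge0$,
\[
\|2\lambda z_j\one+tR^Ta_j\|_\infty^2\le4\lambda^2z_j^2+4\lambda t\max_iz_j(R^Ta_j)_i+t^2\|R^Ta_j\|^2 .
\]
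Summing over $j$ gives $D(u\one^T+tR)\ge f_0+t\Delta-t^2(1/2+\|A\|_2^2/(4\lambda))$. Maximizing over $t$ proves \eqref{eq:gap}. Since $D(\bar U)>f_0$, the columns of $\bar U$ are not all equal.
\end{proof}

\begin{remark}
Take $N=1$, $B=(b_1,b_2)$ and all $a_j\neq0$. Then $A\cC(z)=(Az)\Sigma$, so the model collapses if and only if
\[
|b_1-b_2|\le\frac{\|A\|^2}{\|A\|^2+4\lambda}\,|b_1+b_2| .
\]
Under strict inequality $\dim\Omega=p-1$, and this persists under small perturbations of $(A,B,\lambda)$.
\end{remark}

\subsection{A rank condition for uniqueness}

The next proof uses a standard perturbation argument for linear spaces of matrices, which goes back to Flanders \cite{flanders}.

\begin{proposition}\label{prop:rank}
For Lebesgue almost every $A$, the following holds for all $B$ and $\lambda$. If $\rank\bar U=k$, then \eqref{eq:model} has a unique solution, and fewer than $Nk$ of its rows have more than one nonzero entry.
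\end{proposition}

\begin{proof}
For $\sigma\in\{0,\pm1\}^{p\times k}$, define
\[
\cV_\sigma=\{Z\in\R^{p\times k}:\ \supp Z_j\subseteq\supp\sigma_j,\ \langle\sigma_j,Z_j\rangle=0\ \text{for all }j\}.
\]
Outside a proper algebraic set, $A$ maximizes $\dim A\cV_\sigma$ for each of the finitely many $\sigma$. Fix such an $A$. We claim that
\begin{equation}\label{eq:flanders}
Z\in\cV_\sigma,\ AZ=0\quad\Longrightarrow\quad A'Z\in A\cV_\sigma\ \text{ for all }A'\in\R^{N\times p}.
\end{equation}
Let $AZ^1,\dots,AZ^n$ be a basis of $A\cV_\sigma$, with $Z^l\in\cV_\sigma$. If $A'Z\notin A\cV_\sigma$, then the matrices $(A+tA')Z^l$ and $(A+tA')Z/t=A'Z$ are linearly independent for small $t\ne0$. This contradicts maximality.

Set $\sigma_{ji}=\sign\langle a_j,\bar u_i\rangle$ if $|\langle a_j,\bar u_i\rangle|=\|\bar U^Ta_j\|_\infty$, and $\sigma_{ji}=0$ otherwise. By \eqref{eq:kkt}, every solution is supported in $\supp\sigma$, and the difference of two solutions lies in $\cV_\sigma$. That difference is also annihilated by $A$. Moreover $\bar U\perp A\cV_\sigma$, because
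\[
\langle\bar U,AZ\rangle=\sum_j\|\bar U^Ta_j\|_\infty\langle\sigma_j,Z_j\rangle=0\qquad(Z\in\cV_\sigma).
\]
If $Z\in\cV_\sigma$ and $AZ=0$, then \eqref{eq:flanders} gives $\langle\bar U,A'Z\rangle=0$ for all $A'$. Hence $\bar UZ^T=0$, and $Z=0$ by the rank assumption. This proves uniqueness. It also gives $\dim\cV_\sigma=\dim A\cV_\sigma<Nk$, and each row with two or more nonzero entries contributes at least one to $\dim\cV_\sigma$.
\end{proof}

\section{The collapse polytope of a random subspace}\label{sec:polytope}

To apply Proposition \ref{prop:collapse}, we must locate the boundary of $A\cC(z)$ in the direction of $B\Pi$. The vector $z$ depends on $A$, and we handle this dependence through rotational invariance.

A \emph{frame} is a triple $(L,v,F)$ in which $L\subseteq\R^p$ is an $N$-dimensional subspace, $v\in L$ is a unit vector, and $F\in\R^{p\times k}$ has columns in $L\cap v^\perp$ and satisfies $F^TF=\Pi$. The orthogonal group acts transitively on frames. They therefore carry a unique invariant distribution, which we call uniform. Let $\cL$ be the space of matrices with columns in $L$ and rows in $\HH$, and put
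\[
K=P_L\cC(v)\subseteq\cL .
\]

Uniform frames will arise as follows. Suppose that $(L,v,F')$ has an orthogonally invariant law, with $v\in L$ a unit vector, $F'\in\cL$, and
\begin{equation}\label{eq:frame}
v^TF'\to0,\qquad F'^TF'\to\Pi .
\end{equation}
Projecting $F'$ onto $v^\perp$ and taking the polar factor gives a uniform frame $(L,v,F)$ with $\|F-F'\|\to0$. (If the projection has rank less than $d$, an event of vanishing probability, choose $F$ uniformly given $L$ and $v$.)

\subsection{The critical constant}

Let $g\sim\mathcal N(0,\Pi)$ and $\zeta\sim\mathcal N(0,1)$ be independent, and let $g_{(1)}\ge\dots\ge g_{(k)}$ be the ordered entries of $g$. For $h\in\HH$, let $\eta(h,\zeta)$ be the Euclidean projection of $h$ onto $\zeta\Sigma$. The map $\eta$ is continuous and piecewise linear in $(h,\zeta)$, and it commutes with permutations of $h$. Its Jacobian $\nabla\eta$ in $h$ is almost everywhere the orthogonal projector onto the directions of the active face.

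For $\delta\in(0,1)$, define $\tau>0$ by
\begin{equation}\label{eq:tau}
\E\,{\rm tr}\,\nabla\eta(\tau g,\zeta)=\sum_{i=2}^k\Pr\Big(\tau\sum_{l<i}(g_{(l)}-g_{(i)})<|\zeta|\Big)=d\delta .
\end{equation}
The first equality is the sorting rule for projection onto a simplex. The sum decreases continuously and strictly from $d$ to $0$, so $\tau$ is unique. Define
\begin{equation}\label{eq:kappa}
q=\frac1d\,\E\|\eta(\tau g,\zeta)\|^2,\qquad \kappa=\sqrt{\delta^2\tau^2-\delta q}.
\end{equation}
For $\delta=0$, define $\kappa=\sqrt{2/\pi}\,\omega_k/d$, where $\omega_k$ is the expected maximum of $k$ independent standard normal variables.

\begin{proposition}\label{prop:kappa}
We have $0<\kappa^2\le(1-\delta)/k$.
\end{proposition}

\begin{proof}
Let $\delta>0$ and $y=\eta(\tau g,\zeta)$. Gaussian integration by parts gives $\E\langle g,y\rangle=d\delta\tau$. Also $\langle\tau g-y,y\rangle\ge0$, with strict inequality when $\zeta\neq0$ and $\tau g\notin\zeta\Sigma$. Hence $q<\delta\tau^2$. The Cauchy--Schwarz inequality gives $\delta^2\tau^2\le q$, and $\|y\|^2\le\zeta^2d/k$ gives $q\le1/k$. For $\delta=0$, let $y$ maximize $\langle g,\cdot\rangle$ on $\zeta\Sigma$. Then $d\kappa=\E\langle g,y\rangle\le d/\sqrt k$.
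\end{proof}

\subsection{An inscribed ball}

The following proposition turns approximate solutions of our linear equations into exact ones.

\begin{proposition}\label{prop:ball}
There are $c_1,c_2>0$ such that, for a uniform frame, the following holds w.h.p. For every $I\subseteq\{1,\dots,p\}$ with $|I|\le c_1p$, the set $\{P_LY:\ Y\in\cC(v),\ Y_j=0\text{ for }j\in I\}$ contains the centered ball of radius $c_2$ in $\cL$.
\end{proposition}

\begin{proof}
Since $L$ is uniform and $\delta<1$, Kashin's theorem \cite[Chapter 6]{pisier} gives $c>0$ such that w.h.p. $\|w\|_1\ge c\sqrt p\,\|w\|$ for all $w\in L$. Let $c_1=c^2/8$. Choose $t>0$ such that w.h.p. at most $c_1p$ indices have $|v_j|<t/\sqrt p$. These indices and $I$ together carry at most $c\sqrt p\,\|w\|/2$ of $\|w\|_1$. Thus
\[
\sum_{j\notin I}|v_j||w_j|\ge ct\|w\|/2\qquad(w\in L).
\]
At a unit matrix $Z\in\cL$, the support function of the set in question is at least $k^{-1}\sum_{j\notin I}|v_j|\|Z_j\|$. Taking for $w$ the longest column of $Z$, we see that this is at least $c_2=ct/(2k^{3/2})$.
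\end{proof}

\subsection{The boundary in the direction of the frame}

We construct a boundary point of $K$ and a supporting hyperplane simultaneously, by approximate message passing. Its use as a proof device for convex programs is due to Bayati and Montanari \cite{bayati}. We borrow the stationary initialization from \cite{donoho} and the convexity argument for convergence from \cite{bolthausen}.

Here is the state evolution theorem in the form that we need; see \cite[Theorem 1 and Section 3.5]{javanmard} and, for joint laws across iterations, \cite[Theorem 1 and its matrix-valued extension]{gerbelot}. Let $n/p\to\delta>0$ and $\beta>0$. Take independent arrays
\[
M\in\R^{n\times p},\qquad \boldsymbol\zeta\in\R^p,\qquad W\in\R^{n\times k},\qquad Z^0\in\R^{p\times k},
\]
where $M$ has i.i.d.\ $\mathcal N(0,1/n)$ entries and the other three have i.i.d.\ rows distributed as $\zeta$, $\beta g$ and $\tau g$. Define mutually independent centered Gaussian families $\zeta$, $\mathsf W\sim\beta g$, $\mathsf Z^0\sim\tau g$, $(\mathsf Z^t)_{t\ge1}$ and $(\mathsf V^t)_{t\ge0}$ by
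\begin{equation}\label{eq:se}
\E\,\mathsf V^t(\mathsf V^l)^T=\delta^{-1}\E\,\eta(\mathsf Z^t,\zeta)\eta(\mathsf Z^l,\zeta)^T,\qquad
\E\,\mathsf Z^{t+1}(\mathsf Z^{l+1})^T=\beta^2\Pi+\E\,\mathsf V^t(\mathsf V^l)^T .
\end{equation}
With $R^{-1}=0$ and $\Lambda_t=\delta^{-1}\E\nabla\eta(\mathsf Z^t,\zeta)$, iterate
\begin{equation}\label{eq:amp}
Y^t_j=\eta(Z^t_j,\zeta_j),\qquad R^t=W-MY^t+R^{t-1}\Lambda_t^T,\qquad Z^{t+1}=Y^t+M^TR^t .
\end{equation}
Then for fixed $t$, the empirical laws of the rows of $(\boldsymbol\zeta,Z^0,\dots,Z^t)$ and $(W,R^0,\dots,R^t)$ converge in probability, in the $2$-Wasserstein metric, to the laws of $(\zeta,\mathsf Z^0,\dots,\mathsf Z^t)$ and $(\mathsf W,\mathsf W-\mathsf V^0,\dots,\mathsf W-\mathsf V^t)$. The references use the empirical version of $\Lambda_t$. It tends to $\Lambda_t$ because $\nabla\eta$ is bounded and almost everywhere continuous, so the two recursions differ by $o(\sqrt p)$ at each fixed time.

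\begin{proposition}\label{prop:radius}
Let $\bar\kappa=\kappa/\sqrt{1-\delta}$. For a uniform frame, $\dist(\bar\kappa F,K)\to0$. For each $\alpha>\bar\kappa$, there is $c>0$ such that $\dist(\alpha F,K)\ge c$ w.h.p.
\end{proposition}

\begin{proof}
It suffices to construct a uniform frame together with $\hat Y\in\cC(v)$ and $\Xi\in\cL$ such that $\|\Xi\|$ is w.h.p. bounded by a constant, $\langle\Xi,F\rangle$ has a positive limit, and
\begin{equation}\label{eq:cert}
\|P_L\hat Y-\bar\kappa F\|\to0,\qquad \max_{Y\in\cC(v)}\langle\Xi,Y-\hat Y\rangle\to0 .
\end{equation}
Indeed, we then have $\min_{Z\in K}\langle\Xi,\alpha F-Z\rangle=(\alpha-\bar\kappa)\langle\Xi,F\rangle+o(1)$.

\emph{The case $\delta=0$.} Let $Z$ have $p$ i.i.d.\ rows distributed as $g$, independent of $\boldsymbol\zeta$. Put $v=\boldsymbol\zeta/\|\boldsymbol\zeta\|$ and $\Xi=F'=Z/\sqrt p$. Let $L$ be spanned by $v$, the columns of $Z$, and a uniform $(N-k)$-dimensional subspace $L'$ of their orthogonal complement. Then \eqref{eq:frame} holds. Let $\hat Y_j$ maximize $\langle Z_j,\cdot\rangle$ on $v_j\Sigma$. The law of large numbers and permutation symmetry give $v^T\hat Y\to0$ and $F^T\hat Y\to\kappa\Pi$. Also $\E\|P_{L'}\hat Y\|^2\le(N-k)/(p-k)\to0$. Since $P_L=vv^T+FF^T+P_{L'}$, we obtain \eqref{eq:cert}, and $\langle\Xi,F\rangle\to d$.

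\emph{The case $\delta>0$.} Run \eqref{eq:amp} with $n=N-1$ and $\beta=\kappa/\delta$, so that $\tau^2=\beta^2+q/\delta$. All matrices in \eqref{eq:se}, and all $\Lambda_t$, commute with permutations and annihilate $\one$. They are therefore multiples of $\Pi$. By induction and \eqref{eq:tau}, $\mathsf Z^t\sim\tau g$ and $\Lambda_t=\Pi$. In particular,
\begin{equation}\label{eq:diff}
MY^t-W=R^{t-1}-R^t,\qquad M^TR^t-(Z^t-Y^t)=Z^{t+1}-Z^t .
\end{equation}

Write $\E\,\mathsf Z^t(\mathsf Z^{t+1})^T=\rho_t\tau^2\Pi$. Then $\rho_0=0$ and $\rho_{t+1}=\Phi(\rho_t)$, where
\[
\Phi(\rho)=\frac{\beta^2}{\tau^2}+\frac{\E\langle\eta(\tau g,\zeta),\eta(\tau g',\zeta)\rangle}{d\delta\tau^2}
\]
and $g'$ is a $\rho$-correlated copy of $g$. Expanding in Hermite polynomials for fixed $\zeta$ gives $\Phi(\rho)=\sum_{l\ge0}\gamma_l\rho^l$, with
\[
\gamma_l\ge0,\qquad\gamma_0>0,\qquad\sum_l\gamma_l=1,\qquad\sum_l l\gamma_l=\frac{\E\|\nabla\eta(\tau g,\zeta)\|^2}{d\delta}=1 .
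\]
The last equality holds because $\nabla\eta$ is a projector. These relations force $\gamma_l>0$ for some $l\ge2$. Thus $\Phi$ is increasing and strictly convex on $[0,1]$, and tangent to the diagonal at $1$. Hence $\rho_t\uparrow1$.

For fixed $t\ge1$, the mean squared row norms of both differences in \eqref{eq:diff} tend to $2d\tau^2(1-\rho_t)$. Let $t=t(p)\to\infty$ slowly enough, and drop the superscript. State evolution gives
\begin{gather*}
\|MY-W\|=o(\sqrt p),\qquad\|M^TR-(Z-Y)\|=o(\sqrt p),\qquad\boldsymbol\zeta^TY=o(p),\\
\langle R,W\rangle/n\to d\beta^2,\qquad\|R\|^2/n\to d\tau^2 .
\end{gather*}
The third relation holds because $\E[\zeta\,\eta(\tau g,\zeta)]$ is a permutation invariant vector in $\HH$, hence zero.

Let $L$ be spanned by $\boldsymbol\zeta$ and the rows of $M$, and set
\[
v=\frac{\boldsymbol\zeta}{\|\boldsymbol\zeta\|},\qquad F'=\frac{M^\dagger W}{\bar\kappa\|\boldsymbol\zeta\|},\qquad\hat Y=\frac{Y}{\|\boldsymbol\zeta\|},\qquad\Xi=\frac{M^TR}{\sqrt p}.
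\]
The law of $(L,v,F')$ is invariant. It satisfies \eqref{eq:frame}, since $v$ is independent of $(M,W)$ and
\[
p^{-1}W^T(MM^T)^{-1}W\to\beta^2\delta^2(1-\delta)^{-1}\Pi=\bar\kappa^2\Pi .
\]
The Gaussian matrix $[\boldsymbol\zeta^T/\sqrt n;M]$ has row space $L$, and its least singular value tends to $\delta^{-1/2}-1>0$. It maps $\hat Y-\bar\kappa F'$ to a matrix of norm $o(1)$. This proves the first part of \eqref{eq:cert}. The second part holds because $Z-Y$ is normal to $\cC(v)$ at $\hat Y$, while $\|\Xi-(Z-Y)/\sqrt p\|\to0$ and $\cC(v)$ lies in the unit ball. Finally, $\|\Xi\|$ is bounded w.h.p., and $\langle\Xi,F\rangle\to d\delta\beta^2/\bar\kappa>0$.
\end{proof}

\section{A sharp threshold for Gaussian feature matrices}\label{sec:threshold}

We now take responses of equal norm and common correlation $r\in[0,1)$. Scaling $B$ only scales $\Omega$, so we assume that $B^TB=(1-r)I+r\one\one^T$. Our data model is
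\begin{equation}\label{eq:data}
B=Q(\mu_0J+\mu_1\Pi),\qquad A=SG,\qquad S=(I+sQ\Pi Q^T)^{1/2},
\end{equation}
where $\mu_0=\sqrt{1+dr}$, $\mu_1=\sqrt{1-r}$ and $s\ge0$ are fixed. The first formula is the polar decomposition of $B$. For $s=0$ the entries of $A$ are independent. For $s>0$ the features are informative about the differences between tasks.

\subsection{The dichotomy}

With $\kappa$ from Section \ref{sec:polytope}, define
\begin{equation}\label{eq:gamma}
\chi=\frac{1-r}{(1+(k-1)r)(1+s)},\qquad m=\int\frac{x\,d\nu_\delta(x)}{(x+2k\lambda)^2},\qquad\Gamma=k\kappa^2m .
\end{equation}
Since $m<1/(1-\delta)$, Proposition \ref{prop:kappa} gives $0<\Gamma<1$. Thus both cases below occur for every $k$, $\delta$ and $\lambda$.

\begin{theorem}\label{thm:main}
Let the data follow \eqref{eq:data}, with $N/p\to\delta\in[0,1)$.
\begin{enumerate}
\item If $\chi>\Gamma$, then w.h.p. \eqref{eq:model} has a unique solution, and fewer than $Nk$ features are used by more than one task.
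\item If $\chi<\Gamma$, there is $c_0>0$ such that the following hold w.h.p.
\begin{itemize}
\item[(a)] The model collapses, $\dim\Omega=(k-1)(p-N)$, and some solution has no zero entry.
\item[(b)] For every set $I$ of at most $c_0p$ features and every map $\iota:I\to\{1,\dots,k\}$, some $X\in\Omega$ has $\supp X_j=\{\iota(j)\}$ for all $j\in I$.
\end{itemize}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to a frame.} Put $\gamma=2k\lambda$, $\tilde\mu_1=\mu_1/\sqrt{1+s}$ and $y=B\one=\mu_0Q\one$. Since $Sy=y$,
\[
z=G^T(GG^T+\gamma S^{-2})^{-1}y,\qquad A^\dagger B\Pi=\tilde\mu_1G^T(GG^T)^{-1}Q\Pi .
\]
We have $I-S^{-2}=\frac{s}{1+s}Q\Pi Q^T$, and $\Pi Q^T(GG^T+\gamma I)^{-1}y\to0$ by \eqref{eq:mp}. The resolvent identity therefore gives $\|z-G^T(GG^T+\gamma I)^{-1}y\|\to0$. Applying \eqref{eq:mp} again,
\[
\|z\|^2\to k\mu_0^2m,\qquad z^TA^\dagger B\Pi\to0,\qquad(A^\dagger B\Pi)^T(A^\dagger B\Pi)\to\frac{\tilde\mu_1^2}{1-\delta}\,\Pi .
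\]
Let $L$ be the row space of $A$, and put
\[
v=z/\|z\|,\qquad F_0=A^\dagger B\Pi/\|z\|,\qquad\alpha=\bar\kappa\sqrt{\chi/\Gamma}.
\]
The law of $A$ is invariant under right multiplication by orthogonal matrices, so $(L,v,F_0/\alpha)$ has an invariant law. It satisfies \eqref{eq:frame} by the limits above. Hence $\|F_0-\alpha F\|\to0$ for a uniform frame $(L,v,F)$. For $Y\in\cC(v)$ we have
\begin{equation}\label{eq:transfer}
B\Pi-A(\|z\|Y)=\|z\|\,A(F_0-P_LY).
\end{equation}

\emph{Step 2: collapse.} Suppose that $\chi<\Gamma$, and write $\alpha/\bar\kappa=1-3\epsilon$. Proposition \ref{prop:radius} gives $Y^0\in(1-3\epsilon)\cC(v)$ with $\|P_LY^0-F_0\|\to0$. By Proposition \ref{prop:ball}, w.h.p. the error can be cancelled by an element of $\epsilon\cC(v)$. We obtain $Y^1\in(1-2\epsilon)\cC(v)$ with $P_LY^1=F_0$. By \eqref{eq:transfer} and Proposition \ref{prop:collapse}, the model collapses. Almost surely all $v_j\ne0$, so $Y^1$ is interior to $\cC(v)$ among matrices with rows in $\HH$. Now (a) follows from \eqref{eq:omega}.

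For (b), replace each row $j\in I$ of $Y^1$ by the vertex $v_j(e_{\iota(j)}-\one/k)$, where $e_i$ is a coordinate vector. This moves $P_LY^1$ by at most $2\|v_I\|\le2(|I|\sum_jv_j^4)^{1/4}$. Since $p\sum_jv_j^4\to3$, there is $c_0\in(0,c_1]$ for which w.h.p. this is at most $\epsilon c_2$ whenever $|I|\le c_0p$. By Proposition \ref{prop:ball}, an element of $\epsilon\cC(v)$ that vanishes on $I$ cancels the error. The resulting matrix lies in $\cC(v)$ and yields the required solution.

\emph{Step 3: a limit for the residuals.} Suppose that $\chi>\Gamma$. The singular values of $A$ are w.h.p. bounded away from $0$ and $\infty$. Proposition \ref{prop:radius}, \eqref{eq:transfer} and \eqref{eq:gap} thus give $c>0$ such that
\begin{equation}\label{eq:margin}
\min f\ge f_0+c\quad\text{w.h.p.}
\end{equation}
By Proposition \ref{prop:rank}, it is enough to show that $\bar T=Q^TS\bar U$ is invertible w.h.p.

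Write $SU=QT+V$ with $Q^TV=0$, and maximize $D$ over $V$. This shows that $\bar T$ maximizes
\[
\Theta_p(T)=\langle T,\mu_0J+\tilde\mu_1\Pi\rangle-\frac12\|JT\|^2-\frac{\|\Pi T\|^2}{2(1+s)}-\phi_p(T)^2,
\]
and that $\max\Theta_p=\min f$. Here $\phi_p$ is the random seminorm on $\R^{k\times k}$ given by
\[
\phi_p(T)^2=\min_{Q^TV=0}\Big\{\frac12\|V\|^2+\frac1{4\lambda}\sum_j\|(QT+V)^TG_{:,j}\|_\infty^2\Big\}.
\]
Taking $V=0$ gives $\phi_p(T)\le\|G\|_2\|T\|/(2\sqrt\lambda)$. On the set $\{\|G\|_2\le3\}$, the minimizing $V$ therefore has norm $O(\|T\|)$, and $\phi_p(T)$ is $O(\|T\|)$-Lipschitz in $G$. Gaussian concentration, applied to a Lipschitz extension, gives $\phi_p(T)-\E\phi_p(T)\to0$.

The seminorms $\E\phi_p$ are uniformly Lipschitz. They are invariant under left multiplication by orthogonal matrices and right multiplication by signed permutation matrices. Every subsequence of $p$ has a further subsequence along which they converge to a seminorm $\phi$ with the same invariances, and it suffices to argue along it. There $\phi_p\to\phi$ uniformly on bounded sets. Let $\Theta$ be defined as $\Theta_p$ with $\phi$ in place of $\phi_p$. By uniform strong concavity, $\bar T$ tends to the unique maximizer $T^*$ of $\Theta$. Since $\Theta$ is invariant under conjugation by permutation matrices,
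\[
T^*=t_0J+t_1\Pi\qquad\text{for some }t_0,t_1\in\R .
\]

\emph{Step 4: the limit is invertible.} If $t_1=0$, then $\min f=\Theta_p(t_0J)+o(1)$. But $\Theta_p(t_0J)$ is also a value of the dual objective for the data $(A,BJ)$. The optimal value for those data is $f_0$, by Proposition \ref{prop:collapse}. This contradicts \eqref{eq:margin}, so $t_1\ne0$.

Suppose that $t_0=0$. Comparing $T^*$ with $-T^*$ shows that $t_1>0$. The average of $E\Pi E$ over all diagonal sign matrices $E$ is $(d/k)I$. Hence $\phi((d/k)I)\le\phi(\Pi)$. By convexity, a small step from $T^*$ in the direction $dI-k\Pi=dJ-\Pi$ does not increase $\phi$. In that direction, the other terms of $\Theta$ have derivative
\[
d\Big(\mu_0-\tilde\mu_1+\frac{t_1}{1+s}\Big)>0,
\]
because $\mu_0\ge1\ge\tilde\mu_1$. This contradicts the optimality of $T^*$. Thus $T^*$ is invertible, and w.h.p. so is $\bar T$.
\end{proof}

\subsection{Explicit cases}

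\emph{Two tasks.} Here $\Sigma$ is a segment of half-length $1/\sqrt2$. For $\delta>0$ put $\theta=\pi\delta/2$. Integration in polar coordinates gives $\tau=\cot\theta/\sqrt2$ and $\pi q=\theta\cot^2\theta-\cot\theta+\pi/2-\theta$. Evaluating $m$ from the Stieltjes transform of $\nu_\delta$, we find
\[
\Gamma=\Big(\frac1\pi\cot\frac{\pi\delta}2-\frac{1-\delta}2\Big)\Big(\frac{1+\delta+4\lambda}{\sqrt{(1+\delta+4\lambda)^2-4\delta}}-1\Big).
\]

\emph{Many more features than samples.} For $s=0$, collapse occurs above the correlation $r_*=(1-\Gamma)/(1+(k-1)\Gamma)$. If $\delta=0$, then
\[
\Gamma=\frac{2k\,\omega_k^2}{\pi(k-1)^2(1+2k\lambda)^2}.
\]
For $k=2$, the limit of $r_*$ as $\lambda\downarrow0$ is $(\pi^2-4)/(\pi^2+4)\approx0.423$. As $k$ grows, this limit is asymptotic to $\pi/(4\log k)$. So any fixed positive correlation causes collapse if there are enough tasks and $\lambda$ is small.

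\emph{Multi-class classification.} Let $\delta>0$, and let $B$ hold the one-hot labels of $k$ classes of equal size, so that $r=0$. Draw the class means as $\sqrt{ks/N}\,(\xi_i-\bar\xi)$, where $\xi_1,\dots,\xi_k$ are independent $\mathcal N(0,I_p)$ vectors with average $\bar\xi$. Draw each sample as its class mean plus $\mathcal N(0,I_p)$ noise. The data matrix divided by $\sqrt p$ then follows \eqref{eq:data}, and the squared distance between two class means tends to $2ks/\delta$. The solution is w.h.p. unique when this limit is below $2k(\Gamma^{-1}-1)/\delta$, and the model collapses when it is above. Note that \eqref{eq:model} has no intercept, as in \cite{lin}.

\begin{remark}
In the collapsed phase, the vertices of \eqref{eq:omega} have at most $p+(k-1)N$ nonzero entries, while its relative interior points have $kp$. Every solution is a fixed point of the proximal point iteration. Hence the number of nonzero entries returned by such a method depends on its starting point. So does the size of the final active set, which governs the cost of the Newton systems in \cite{lin}.
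\end{remark}

\section{Task clusters for general responses}\label{sec:cluster}

Without symmetry among the tasks, some may collapse while others remain distinct. We describe this when $N=o(p)$. Let $A=G$ and $B=QB_0$, with a fixed nonzero $B_0\in\R^{k\times k}$. With $\xi\sim\mathcal N(0,I_k)$, define
\begin{equation}\label{eq:prox}
T^*=[t_1,\dots,t_k]=\underset{T\in\R^{k\times k}}{\arg\min}\ \Big\{\frac12\|T-B_0\|^2+\frac1{4\lambda}\E\|T^T\xi\|_\infty^2\Big\}.
\end{equation}
The second term has kinks where two columns agree up to sign, so it acts like the fusion penalty of convex clustering \cite{hocking}. We put $i$ and $i'$ in the same \emph{cluster} if $t_i=\pm t_{i'}$. Since $T^*\neq0$, almost surely $\max_i|\langle t_i,\xi\rangle|$ is positive and is attained in exactly one cluster $C(\xi)$. Let $\pi_C=\Pr(C(\xi)=C)$.

\begin{theorem}\label{thm:cluster}
Let $N=o(p)$. For Lebesgue almost every $B_0$, w.h.p. $\bar u_i=\pm\bar u_{i'}$ holds exactly for the pairs in a common cluster, and
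\[
\frac{\dim\Omega}{p}\to\sum_C\pi_C(|C|-1).
\]
The limit is positive if some cluster has more than one task. Otherwise the solution is unique w.h.p.
\end{theorem}

\begin{proof}
\emph{Step 1: convergence of the residuals.} Interchanging subdifferential and expectation in \eqref{eq:prox}, as is allowed for finite convex integrands \cite{rockafellar}, gives a measurable $x(\xi)\in\R^k$ such that $(x(\xi),T^{*T}\xi)$ satisfies \eqref{eq:kkt} and
\begin{equation}\label{eq:pop}
B_0=T^*+\E[\xi\,x(\xi)^T].
\end{equation}
The vectors $\xi_j=\sqrt p\,Q^Ta_j$ are independent copies of $\xi$. For square integrable $h$,
\begin{equation}\label{eq:lln}
\Big\|p^{-1/2}\sum_ja_jh(\xi_j)^T-Q\,\E[\xi\,h(\xi)^T]\Big\|\to0 .
\end{equation}
Indeed, the component in the range of $Q$ obeys the law of large numbers, and the other component has mean square $(N-k)\E\|h(\xi)\|^2/p$.

Let $X^*_j=x(\xi_j)/\sqrt p$. Each pair $(X_j^*,(QT^*)^Ta_j)$ satisfies \eqref{eq:kkt}, so
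\[
f(X^*)-D(QT^*)=\tfrac12\|B-AX^*-QT^*\|^2\to0 .
\]
Strong concavity of $D$ gives $\|\bar U-QT^*\|\to0$. Thus w.h.p. the residuals of different clusters do not agree up to sign. Moreover,
\begin{equation}\label{eq:rows}
\sum_j\|\bar U^Ta_j-T^{*T}\xi_j/\sqrt p\|^2\to0 .
\end{equation}
For all but $o(p)$ indices $j$, the entries of $\bar U^Ta_j$ of largest modulus therefore lie in $C(\xi_j)$ and have the same signs as the corresponding entries of $T^{*T}\xi_j$. By \eqref{eq:kkt},
\[
\dim\Omega\le\sum_j(|C(\xi_j)|-1)+o(p),
\]
which is the required upper bound.

If all clusters are singletons, then $x(\xi)$ is almost surely a function of $T^{*T}\xi$. By \eqref{eq:pop}, the range of $B_0$ lies in that of $T^*$. For invertible $B_0$ we get $\rank\bar U=k$ w.h.p., and Proposition \ref{prop:rank} gives uniqueness.

\emph{Step 2: the exceptional responses.} Let $|C|\ge2$. After changing the signs of some tasks, we may assume that $t_i=t$ for $i\in C$. From now on $\one,\Pi,\Sigma,\cC$ refer to $\R^C$, and the subscript $C$ selects columns. Let $\zeta_C(\xi)=\langle t,\xi\rangle/(2\lambda)$ if $C(\xi)=C$, and $\zeta_C(\xi)=0$ otherwise. By \eqref{eq:pop}, $(B_0)_C\Pi$ belongs to the convex set
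\[
K_C=\{\E[\xi\,y(\xi)^T]:\ y\text{ measurable},\ y(\xi)\in\zeta_C(\xi)\Sigma\}.
\]

Fix one of the finitely many signed partitions into clusters, and let $\mathcal T$ be the subspace of matrices that obey its equalities. Among those $B_0$ with this partition, $T^*$ minimizes \eqref{eq:prox} over $\mathcal T$. So $T^*$ and the sets $K_C$ depend only on the projection of $B_0$ onto $\mathcal T$, whereas the blocks $(B_0)_C\Pi$ are coordinates on $\mathcal T^\perp$. The boundary of a convex set is null. By Fubini's theorem, for almost every $B_0$ each block $(B_0)_C\Pi$ is interior to $K_C$ among matrices with zero row sums. In particular $\pi_C>0$, and $(B_0)_C\Pi\in(1-2\epsilon)K_C$ for some $\epsilon>0$.

\emph{Step 3: exact collapse of each cluster.} Put $z_j^*=\zeta_C(\xi_j)/\sqrt p$. For some $c>0$, w.h.p. at least $2cp$ indices have $|z_j^*|\ge c/\sqrt p$. Slabs in $\R^N$ have VC dimension $O(N)=o(p)$. By the uniform law of large numbers, w.h.p. every unit $w\in\R^N$ has $|\langle a_j,w\rangle|\le c/\sqrt p$ for at most $cp$ indices. Thus $\sum_j|z_j^*||\langle a_j,w\rangle|\ge c^3$. As in Proposition \ref{prop:ball}, $A\cC(z^*)$ contains a centered ball of fixed radius among matrices with zero row sums. Also, \eqref{eq:lln} gives $\dist(B_C\Pi,(1-2\epsilon)A\cC(z^*))\to0$.

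Take $X\in\Omega$, and now let $z=X_C\one$. By \eqref{eq:kkt} and Step 1, for all but $o(p)$ indices $j$ we have
\[
z_j=\sign(z_j^*)\,\|\bar U^Ta_j\|_\infty/(2\lambda),
\]
and for the others $|z_j|\le\|\bar U^Ta_j\|_\infty/(2\lambda)$. Any $o(p)$ indices contribute $o(1)$ to $\sum_j\|\xi_j\|^2/p$. Hence \eqref{eq:rows} gives $\|z-z^*\|\to0$, and $|\supp z|=\pi_Cp+o(p)$. The Hausdorff distance between $A\cC(z)$ and $A\cC(z^*)$ is at most $\|A\|_2\|z-z^*\|$, which tends to zero. So w.h.p. $B_C\Pi\in(1-\epsilon)A\cC(z)$, and the set
\[
\{Y\in\cC(z):\ AY=B_C\Pi\}
\]
has dimension at least $(|C|-1)(|\supp z|-N)$.

For any $Y$ in this set, replace $X_C$ by $z\one^T/|C|+Y$. The regularizer does not increase, and the loss decreases by $\|\bar U_C\Pi\|^2/2$. Therefore $\bar U_C\Pi=0$, and every such replacement is optimal. Replacements in different clusters can be made independently, which gives the matching lower bound on $\dim\Omega$.
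\end{proof}

\section{Conclusion}\label{sec:conclusion}

With more features than samples, the multi-task exclusive lasso can merge similar tasks and leave the division of features among them undetermined. We have located this transition exactly for equicorrelated tasks under Gaussian designs, and described it for almost all responses when $N=o(p)$. Our results do not cover the critical case $\chi=\Gamma$, general responses with $\delta>0$, or the location of the threshold for non-Gaussian designs.

\begin{thebibliography}{99}\small
\bibitem{ali} A. Ali and R. J. Tibshirani, The generalized lasso problem and uniqueness, \emph{Electron. J. Stat.} 13 (2019).
\bibitem{bai} Z. Bai and J. W. Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed., Springer, 2010.
\bibitem{bayati} M. Bayati and A. Montanari, The LASSO risk for Gaussian matrices, \emph{IEEE Trans. Inform. Theory} 58 (2012).
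\bibitem{bolthausen} E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model, \emph{Comm. Math. Phys.} 325 (2014).
\bibitem{campbell} F. Campbell and G. I. Allen, Within group variable selection through the exclusive lasso, \emph{Electron. J. Stat.} 11 (2017).
\bibitem{matrixcgmt} \emph{A convex Gaussian min-max theorem for matrix variables}, preprint, arXiv:2612.44434.
\bibitem{donoho} D. Donoho and A. Montanari, High dimensional robust M-estimation: asymptotic variance via approximate message passing, \emph{Probab. Theory Related Fields} 166 (2016).
\bibitem{flanders} H. Flanders, On spaces of linear transformations with bounded rank, \emph{J. London Math. Soc.} 37 (1962).
\bibitem{gerbelot} C. Gerbelot and R. Berthier, Graph-based approximate message passing iterations, \emph{Inf. Inference} 12 (2023); arXiv:2109.11905.
\bibitem{hocking} T. D. Hocking, A. Joulin, F. Bach and J.-P. Vert, Clusterpath: an algorithm for clustering using convex fusion penalties, \emph{ICML}, 2011.
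\bibitem{javanmard} A. Javanmard and A. Montanari, State evolution for general approximate message passing algorithms, with applications to spatial coupling, \emph{Inf. Inference} 2 (2013); arXiv:1211.5164.
\bibitem{kowalski} M. Kowalski, Sparse regression using mixed norms, \emph{Appl. Comput. Harmon. Anal.} 27 (2009).
\bibitem{lin} M. Lin, Y. Yuan, D. Sun and K.-C. Toh, A highly efficient algorithm for solving exclusive lasso problems, arXiv:2306.14196 (2023).
\bibitem{loureiro} B. Loureiro, G. Sicuro, C. Gerbelot, A. Pacco, F. Krzakala and L. Zdeborov\'a, Learning Gaussian mixtures with generalized linear models: precise asymptotics in high-dimensions, \emph{NeurIPS}, 2021.
\bibitem{nakhleh} J. Nakhleh, J. Shenouda and R. D. Nowak, The effects of multi-task learning on ReLU neural network functions, arXiv:2410.21696 (2024).
\bibitem{pisier} G. Pisier, \emph{The Volume of Convex Bodies and Banach Space Geometry}, Cambridge University Press, 1989.
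\bibitem{rockafellar} R. T. Rockafellar and R. J.-B. Wets, On the interchange of subdifferentiation and conditional expectation for convex functionals, \emph{Stochastics} 7 (1982).
\bibitem{schneider} U. Schneider and P. Tardivel, The geometry of uniqueness, sparsity and clustering in penalized estimation, \emph{J. Mach. Learn. Res.} 23 (2022).
\bibitem{thrampoulidis} C. Thrampoulidis, S. Oymak and B. Hassibi, Regularized linear regression: a precise analysis of the estimation error, \emph{COLT}, 2015.
\bibitem{tibshirani} R. J. Tibshirani, The lasso problem and uniqueness, \emph{Electron. J. Stat.} 7 (2013).
\bibitem{zhou} Y. Zhou, R. Jin and S. C. H. Hoi, Exclusive lasso for multi-task feature selection, \emph{AISTATS}, 2010.
\end{thebibliography}

\end{document}
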